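# Maximum Likelihood for Stream Expression Cardinalities: Inconsistency, Hardness and an Efficient Alternative

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chen, Cao and Bu estimate the cardinality of a set expression over $J$ streams from continuous Flajolet-Martin sketches with $m$ buckets. They take the maximum likelihood estimator (MLE) as the standard of accuracy, and set it aside for many streams because of its cost. We ask whether it deserves that role, and show in the independent-bucket model that it does not. The MLE is uniformly consistent when $2^J\log m=o(m)$. Yet for every $c>0$ there are inputs with $2^J\le cm$ on which it assigns a constant fraction of the union to an empty expression. Approximating the MLE within any factor is NP-hard under randomized reductions, even on sketches generated by the model.

Statistical efficiency can be had by other means. We give an exactly unbiased estimator that runs in time polynomial in $m$ and $J$. For fixed $\varepsilon$ and $m\ge m_0(\varepsilon)$, its variance is always at most $1+O(\varepsilon)$ times that of their proportional-union estimator. It is within $1+O(\varepsilon)$ of the Cramér-Rao bound whenever each nonempty Venn region holds at least a fraction $2(\varepsilon^3m)^{-1/2}$ of the union. For streams of equal size, the variance reduction can reach about $J\ln J$, and no unbiased estimator gains more.

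## 1. INTRODUCTION

Suppose that each link of a network keeps a small sketch of the flows it carries. An operator later asks how many flows crossed two given links and avoided a third. All the sketches use the same hash functions, so they are strongly correlated, and a good estimator should exploit this.

Chen, Cao and Bu [3] made this a question of statistical efficiency. Their *proportional-union* (PU) estimator uses only the smallest hash value in each bucket. For two streams they compared it with the MLE. For more streams they described the MLE as intractable and did not study it. Later work has strengthened the case for likelihood methods, mainly for pairs of sets [5, 8, 9, 18].

This suggests that the MLE is the right estimator for many streams, if only one could compute it. The usual justification, however, fixes $J$ and lets $m$ grow, while the model has $2^J-1$ parameters. Already at $J=17$ they outnumber the $10^5$ buckets in the experiments of [3]. We therefore ask: *what would maximum likelihood return for many streams, how hard is it to find out, and is it needed?*

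The main phenomenon is simple. Two buckets may each give a partial view of a rare element. The likelihood is larger if both views are attributed to one element, even when no such element exists. These invented elements bias the MLE, and choosing which views to combine is a hard combinatorial problem.

### 1.1 Our Contributions

All results concern the independent-bucket model of Section 2.1. Let $N$ be the size of the union and $\mathcal S$ the expression.

1. We locate the number of streams at which the MLE stops being uniformly consistent. It is $\log_2 m$, up to an additive $O(\log\log m)$. With $m$ independent random streams, an MLE selected from the sketches can assign $N/3$ elements to an empty expression, for which PU returns exactly zero.
2. We show that it is NP-hard, under randomized reductions, to decide whether the joint MLE from all $J$ sketches assigns anything to $(\mathcal T_1\cap\mathcal T_2)\setminus\mathcal T_3$. The hard inputs are honestly hashed streams.
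3. We give a polynomial-time unbiased estimator that, for $m\ge m_0(\varepsilon)$, never loses more than a factor $1+O(\varepsilon)$ to PU. It is within that factor of the Cramér-Rao bound once $m\ge4\varepsilon^{-3}\pi^{-2}$, where $\pi$ is the smallest proportion of a nonempty region. Neither condition involves $J$.
4. We show that the worst-case efficiency of PU over $J$ streams of equal size is $(1+o(1))/(J\ln J)$.

The results are analytic, and we have not optimized constants or exponents.

### 1.2 Paper Outline

Section 2 sets up the likelihood. Sections 3 and 4 treat the consistency and the complexity of the MLE. Section 5 presents the new estimator, and Section 6 compares it with earlier work. Section 7 concludes, and the longer proofs are in the appendix.

### 1.3 Notations

We write $[J]=\{1,\dots,J\}$ and $\lambda(C)=\sum_{A\in C}\lambda_A$. "Whp" means with probability tending to 1. For self-adjoint operators, $X\preceq Y$ means that $Y-X$ is positive semidefinite.

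## 2. PRELIMINARIES

### 2.1 Sketches of Many Streams

Let $\mathcal T_1,\dots,\mathcal T_J$ be nonempty streams. The *pattern* of an element is the set of indices of the streams that contain it. Let $n_A$ be the number of elements with pattern $A\ne\emptyset$. We identify $\mathcal S$ with a family of patterns, with indicator $f$, so that $|\mathcal S|=n(\mathcal S)$.

Each element receives an independent unit exponential value in each of $m$ buckets, and $Y_j[k]$ is the least value of $\mathcal T_j$ in bucket $k$. This model is exact for $m$ independent ideal hash functions. Up to scale and the censoring of empty buckets, it is the model whose likelihood is used in [3]. As there, we treat the $n_A$ as real parameters. Each bucket has the Marshall-Olkin distribution [14].

Read hash values as times. In each bucket, pattern $A$ *arrives* at an exponential time of rate $n_A$ and *covers* the streams in $A$. The covered set $R_k(y)=\{j:Y_j[k]\le y\}$ is a Markov chain. An *event* $e$ is a jump from $R_e$ to $R_e\cup D_e$, where $D_e$ is disjoint from $R_e$. Its *cell*
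$$C_e=\{A:A\setminus R_e=D_e\}$$
consists of the patterns that could have caused it. The cells of one bucket are disjoint. The first cell is a single pattern, the *first pattern* $A_k$ of the bucket.

For a function $h$ on patterns and $r\ge3$ buckets, define
$$\mathrm{PU}(h)=\frac{r-1}{\sum_k\min_jY_j[k]}\cdot\frac1r\sum_kh(A_k).$$
The first patterns are independent of the minima, whose sum has a gamma distribution. Hence
$$\mathrm E\,\mathrm{PU}(h)=\sum_An_Ah(A),\qquad \mathrm{var}\,\mathrm{PU}(h)\le\frac N{r-2}\sum_An_Ah(A)^2.\tag{1}$$
Up to the factor $(m-1)/m$, $\mathrm{PU}(f)$ on all buckets is the estimator of [3]. Its variance lies between $N|\mathcal S|/m$ and $N|\mathcal S|/(m-2)$.

### 2.2 The Likelihood

Under rates $\lambda$, event $e$ occurs at rate $\lambda(C_e)$, and the chain leaves $R$ at rate $\sum_{A\not\subseteq R}\lambda_A$. The log-likelihood is therefore
$$\ell(\lambda)=\sum_e\ln\lambda(C_e)-\sum_A\lambda_At(A),\qquad t(A)=\sum_k\max_{j\in A}Y_j[k].$$
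An *MLE* is any maximizer over $\lambda\ge0$, and it estimates $|\mathcal S|$ by $\lambda(\mathcal S)$. Maximizers exist but need not be unique. Put $t_{\max}=t([J])$.

**LEMMA 1.** *Every MLE $\lambda$ satisfies*
$$\sum_{e:\,A\in C_e}\frac1{\lambda(C_e)}\le t(A)\quad\text{for all }A,\text{ with equality if }\lambda_A>0.\tag{2}$$
*Consequently $\lambda(C_e)\ge1/t_{\max}$ and $\lambda_A\le m/t(A)$. If a family $C$ contains the first patterns of $c$ buckets, then $\lambda(C)\ge c/t_{\max}$.*

PROOF. Equation 2 is the first-order condition. The upper bound on $\lambda_A$ holds because $A$ lies in at most one cell per bucket. The lower bounds follow by dropping terms from the sum. □

### 2.3 Streams with a Large Core

The *core* is the pattern $[J]$. Once it arrives, the bucket has no further events. A pattern is *early* in a bucket if it arrives before the core. When there is a core, we rescale time so that it has rate 1.

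**LEMMA 2.** *Let the other patterns have total rate $\zeta\le1/10$. Fix $\kappa$ families of patterns, called kinds, with total rates $\rho_1,\dots,\rho_\kappa\le1$. Call a non-first event common if, for some $i$, it is the only event of its bucket caused by kind $i$ and its cell contains all of kind $i$. Let $0<\varepsilon\le1/100$. Except with probability $O(\kappa)\exp(-\Omega(\varepsilon^2\zeta m\min_i\rho_i))$, all patterns $A$ and all MLEs $\lambda$ satisfy*
$$\frac{1-\varepsilon}{1+\zeta}\,m\le t(A)\le(1+\varepsilon)m,\qquad\sum_{e\text{ common}}\frac1{\lambda(C_e)}\le2\kappa\zeta m.$$

PROOF. The value $t(A)$ lies between the sum of the first arrival times and the sum of the core's arrival times. Gamma tail bounds give the first claim.

Kind $i$ causes a non-first event only if the first arrival is not the core and a pattern of kind $i$ then arrives no later than the core. This has probability at most $\zeta\rho_i$. By Chernoff bounds it happens in at most $(1+\varepsilon)\zeta\rho_im$ buckets, while kind $i$ is first in at least $(1-\varepsilon)\rho_im/(1+\zeta)$ buckets. By Lemma 1, each common event of kind $i$ has
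$$\lambda(C_e)\ge\frac{(1-\varepsilon)\rho_i}{(1+\varepsilon)(1+\zeta)}.$$
So each kind contributes at most $2\zeta m$. □

## 3. CONSISTENCY OF MAXIMUM LIKELIHOOD

### 3.1 The Threshold

With few streams, the MLE is accurate for all expressions at once.

**THEOREM 1.** *There is a constant $C$ such that, if $m\ge3$ and $C2^J\ln m\le m$, then for any $J$ streams, with probability at least $1-1/m$, every MLE satisfies*
$$\sum_A|\lambda_A-n_A|\le CN\sqrt{2^J\ln m/m}.$$

The proof is in the appendix. The next theorem shows that the range of $J$ is nearly the largest possible.

**THEOREM 2.** *For every $c>0$ there is $\gamma>0$ with the following property. For all large $m$ there are $J$ streams with $2^J\le cm$ such that $\mathcal S=(\mathcal T_1\cap\mathcal T_2)\setminus\mathcal T_3$ is empty, but whp every MLE has $\lambda(\mathcal S)\ge\gamma N$.*

PROOF. Put $\eta=10^{-3}$ and $\delta=\min(c/8,\eta^2/100)$. An *address* is a nonempty subset of $\{4,\dots,J\}$, so there are $q=2^{J-3}-1$ addresses. Choose $J$ so that $b=2q/m$ lies in $[\delta/4,\delta]$. Then $2^J\le cm$ for large $m$. The input has

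- $m$ elements in the core;
- $\lfloor\eta m\rfloor$ elements in each of the *masks* $\{1\}$ and $\{2\}$;
- one element in each *light* pattern $\{1\}\cup a$ and $\{2\}\cup a$, for each address $a$.

No element lies in $\mathcal S$. Divide all rates by $m$, and apply Lemma 2 with $\varepsilon=10^{-3}$, $\zeta\le0.003$, and the core and the masks as the three kinds. Whp all $t(A)$ lie in $[0.99m,1.01m]$, and the common events contribute at most $0.018m$ to Equation 2.

Call $a$ *good* if each of its two light patterns is early in exactly one bucket, and these two buckets begin with the arrivals
$$\{2\},\ \{1\}\cup a\qquad\text{and}\qquad\{1\},\ \{2\}\cup a.$$
This has probability at least $(1-o(1))\eta^2e^{-2}/(1+\zeta)^4\ge\eta^2/8$. Resampling one bucket changes the number $g$ of good addresses by at most the number of early light patterns in its two versions. That number has bounded second moment, so the Efron-Stein inequality gives $\mathrm{var}(g)=O(m)$. Hence whp $g\ge bm\eta^2/20$.

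Call an event *stray* if it is caused by a light pattern that is not the earliest light pattern of its bucket. A bucket has $i$ or more early light patterns with probability at most $(b/(1+b))^i$. So whp there are at most $2b^2m\le0.4g$ stray events.

A good address $a$ gives two events, with cells
$$C_a^1=\{\{1\}\cup a,\ \{1,2\}\cup a\},\qquad C_a^2=\{\{2\}\cup a,\ \{1,2\}\cup a\}.$$
Let $F$ be the union of these $2g$ cells. The earliest light pattern of a bucket reveals its whole address. Thus any other event whose cell meets $F$ is common or stray. Multiply Equation 2 by $\lambda_A$ and sum over $A\in F$ to get
$$0.99\,m\lambda(F)\le2g+0.4g+0.018\,m\lambda(F).$$
Therefore $m\lambda(F)\le2.48g$.

Equation 2 at $\{1,2\}\cup a$ gives $1/\lambda(C_a^1)+1/\lambda(C_a^2)\le1.01m$, so $m\lambda(C_a^1)+m\lambda(C_a^2)\ge3.96$. Summed over good $a$, the left side counts the patterns $\{1,2\}\cup a$ twice and the rest of $F$ once. These patterns lie in $\mathcal S$, so
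$$m\lambda(\mathcal S)\ge3.96g-2.48g\ge g.$$
In the original units, the estimate is at least $g\ge\delta\eta^2m/80$, and $N\le2m$. □

### 3.2 Independent Random Streams

The constant $\gamma$ above is small and the input is contrived. With more streams, a large error appears on a very plain input.

**THEOREM 3.** *Let $J=m$, and let each of $N=m^4$ elements join each stream independently with probability $1/2$. Let $\mathcal S$ be the union of the empty Venn regions. For any rule that selects an MLE from the sketches, whp over the streams and the hash values, $\lambda(\mathcal S)\ge N/3$.*

Here $\mathcal S$ is fixed before hashing and has a formula of size $O(NJ)$. The proof is in the appendix.

## 4. COMPLEXITY OF MAXIMUM LIKELIHOOD

The function $\ell$ is concave, but it has exponentially many variables. We show that this obstacle is real even on data drawn from the model.

**THEOREM 4.** *From a graph $G$ with $\nu$ vertices one can construct, in polynomial time, streams and a bucket count $m$ such that $\mathcal S=(\mathcal T_1\cap\mathcal T_2)\setminus\mathcal T_3$ is empty and, whp over the hash values as $\nu\to\infty$:*

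1. *if $G$ is not 3-colorable, every MLE has $\lambda(\mathcal S)=0$;*
2. *if $G$ is 3-colorable, every MLE has $\lambda(\mathcal S)\ge Nm^{-0.9}$.*

Deciding 3-colorability is NP-complete [10]. So unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm approximates the MLE of $|\mathcal S|$ within any multiplicative factor. This holds even if the algorithm sees the streams and needs to succeed only with probability $2/3$ over the hashing. Rounding the hash values to polynomially many bits is harmless, since the proof uses only the order of arrivals and the bounds on $t(A)$.

**The auxiliary graph.** Define a graph $\Gamma$ with vertex weights $\omega_x$. For each vertex $v$ of $G$ it has a 5-clique, made of three *colors* $(v,1),(v,2),(v,3)$ of weight $4\nu$ and two *wildcards* $z_v^1,z_v^2$ of weight 3. It also has two vertices $u_1,u_2$ of weight 1. The remaining edges join

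- $(v,c)$ to $(v',c)$ whenever $vv'$ is an edge of $G$;
- every $z_v^1$ to every $z_{v'}^2$;
- $u_i$ to every $z_v^i$, for $i=1,2$.

The total weight is $\bar\omega=12\nu^2+6\nu+2$.

**The streams.** Put $\varepsilon=\nu^{-3}$, $L=\nu^7$, $\eta=\nu^{-20}$ and $m=L\eta^{-3}$. There is one stream for each vertex of $\Gamma$, with $\mathcal T_1$ and $\mathcal T_2$ belonging to $u_1$ and $u_2$. There is an extra stream $\mathcal T_3$. Each vertex $x$ also has a set $Q_x$ of $\omega_x\eta^{-3}$ *private* streams.

The *window* $W_x$ consists of $x$, its neighbors and $Q_x$, together with stream 3 if $x=u_1$. The input has

- $\eta^{-5}$ elements in the core;
- $\eta^{-4}$ elements in each *mask* $[J]\setminus W_x$;
- one *light* element of *type* $x$, with pattern $\{x,s\}$, for each $s\in Q_x$.

The mask of $u_1$ omits stream 1, the other masks and the core contain stream 3, and no light pattern contains two vertices. So $\mathcal S$ is empty.

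When a light element of type $x$ arrives just after the mask of $x$, it is seen only through $W_x$. One pattern can explain several such views exactly when their types are distinct and independent in $\Gamma$. The appendix shows that the MLE combines $u_1$ with $u_2$ if and only if it can color $G$.

*Remark.* Theorems 2 and 4 concern the joint MLE from all $J$ sketches. One could avoid them by discarding the streams that $\mathcal S$ does not name. However, both proofs apply unchanged to $\mathcal S\cap(\mathcal T_4\cup\dots\cup\mathcal T_J)$, which names every stream.

## 5. AN EFFICIENT ESTIMATOR

### 5.1 The Information Operator

Let $\mathcal W$ be a set of patterns with $n_B>0$ and with positive weights $w_B$. Put $\langle g,h\rangle_w=\sum_{B\in\mathcal W}w_Bg(B)h(B)$.

For a function $g$ on $\mathcal W$ and *any* pattern $A$, let $(P_Rg)(A)$ be the $w$-weighted mean of $g$ over $\{B\in\mathcal W:B\setminus R=A\setminus R\}$. Set it to zero if this set is empty or $A\subseteq R$. On $\mathcal W$, $P_R$ is the orthogonal projection onto the space $U_R$ of functions of $B\setminus R$ that vanish when $B\subseteq R$. This space does not depend on the weights.

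For bucket $k$ define
$$(H_kg)(A)=\int_0^\infty(P_{R_k(y)}g)(A)\,dy,\qquad Z_k(g)=\sum_{e\text{ in bucket }k}(P_{R_e}g)(D_e).$$
Each is a sum of at most $J$ terms that can be read from the sketches. Let $\tau_R$ be the expected time that a bucket spends in state $R\ne[J]$. As an operator on $\mathcal W$,
$$K_w=\mathrm EH_k=\sum_R\tau_RP_R\succeq I/N,$$
because $P_\emptyset=I$ and $\tau_\emptyset=1/N$. Finally put
$$v_g(A)=\sum_R\tau_R(P_Rg)(A)^2,\qquad V_w=\langle f,K_w^{-1}f\rangle_w,\qquad c=\max_{B\in\mathcal W}1/n_B.$$

**LEMMA 3.**

1. *$M_k(g)=Z_k(g)-\sum_An_A(H_kg)(A)$ has mean zero and variance $\sum_An_Av_g(A)$.*
2. *$\sum_{B\in\mathcal W}w_Bv_g(B)=\langle g,K_wg\rangle_w$, and $v_g(A)\le\langle g,K_wg\rangle_w/\min_Bw_B$ for every $A$.*
3. *$\mathrm E(H_kg)(A)^2\le4c\,v_g(A)$ for every $A$. Hence $\mathrm EH_k^2\preceq4cK_w$ and $K_w\preceq4cI$.*
4. *$V_w$ is the minimum of $\sum_R\tau_R\|\varphi_R\|_w^2$ over $\varphi_R\in U_R$ with $\sum_R\tau_R\varphi_R=f$ on $\mathcal W$.*

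The proof is in the appendix. Now take $w=n$ on the nonempty regions, and write $V=V_n$. The score of one bucket along the path $n_A(1+sg(A))$ at $s=0$ is $M_k(g)$. Its variance is $\langle g,K_ng\rangle_n$, and the derivative of $|\mathcal S|$ along the path is $\langle f,g\rangle_n$. So the Cramér-Rao bound for $|\mathcal S|$ is
$$V/m.$$
It applies to every estimator that is unbiased for real rates near $n$, even one that is told which regions are empty.

### 5.2 The Estimator

For any $g$, the statistic $Z_k(g)$ estimates a linear function of $n$. We choose $g$ to bring this function close to $|\mathcal S|$, and estimate what remains by PU.

**Algorithm 1** (parameter $0<\varepsilon\le1/10$)

1. Put $r=\lceil\varepsilon m\rceil$ and $\theta=(\varepsilon^3m)^{-1/2}$. Split the buckets into groups $G_1,G_2,G_3$ of size $r$ and a main group $G_0$.
2. Let $\mathcal W$ be the set of first patterns of $G_1$, and $w$ their relative frequencies.
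3. If $\min_Bw_B<\theta$, or if $f$ vanishes on $\mathcal W$, return $\mathrm{PU}(f)$ computed from $G_0$.
4. Solve $\bar H_2g=f$ on $\mathcal W$, where a bar with subscript $i$ denotes an average over $G_i$.
5. Return $\bar Z_0(g)+\mathrm{PU}(f-\bar H_0g)$, with PU computed from $G_3$.

The system in step 4 is positive definite and has at most $1/\theta$ unknowns. Step 5 evaluates $f-\bar H_0g$ only at the $r$ first patterns of $G_3$. Thus the algorithm uses polynomially many arithmetic operations in $m$ and $J$, and at most $m$ evaluations of the expression.

**THEOREM 5.** *For each $\varepsilon\in(0,1/10]$ there is $m_0(\varepsilon)$ such that the following holds for all $m\ge m_0(\varepsilon)$, all $J$, all streams and all expressions. The output $\hat S$ of Algorithm 1 is unbiased, and*
$$\mathrm{var}(\hat S)\le(1+O(\varepsilon))\,N|\mathcal S|/m.$$
*If moreover $m\ge4\varepsilon^{-3}\pi^{-2}$, where $\pi=\min\{n_A/N:n_A>0\}$, then*
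$$\mathrm{var}(\hat S)\le(1+O(\varepsilon))\,V/m.$$
*The implied constants are absolute.*

The proof is in the appendix.

## 6. COMPARISONS WITH EXISTING METHODS

### 6.1 The Proportional-Union Method

The efficiency of PU is $V/(N|\mathcal S|)$, up to a factor $1+O(1/m)$. It can be small even when no stream is larger than another.

**THEOREM 6.** *For $J$ streams of equal size and any nonempty expression, $V/(N|\mathcal S|)\ge1/(J(1+\ln J))$. There are such streams, with $\pi=1/(J^2+1)$, whose intersection has $V/(N|\mathcal S|)\le(1+o(1))/(J\ln J)$ as $J\to\infty$.*

PROOF. A union bound gives $\mathrm E\max_jY_j\le(1+\ln J)/|\mathcal T_1|$, and $K_n\preceq(\mathrm E\max_jY_j)I$. Hence $V\ge|\mathcal S||\mathcal T_1|/(1+\ln J)$. Since $N\le J|\mathcal T_1|$, the first claim follows.

For the second, give each pattern $\{j\}$ rate 1 and the core rate $x=1/J$. If $R$ omits at least two streams, then $f\in U_R$. Let $\tau$ be the expected time spent in such states. Taking $\varphi_R=f/\tau$ on them in Lemma 3(4) gives $V\le x/\tau$.

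Let $Y$ be the second largest of $J$ independent unit exponentials. Then
$$\tau=\mathrm E(1-e^{-xY})/x\ge\mathrm EY-x\,\mathrm EY^2/2=\ln J-O(1).$$
Finally, $N|\mathcal S|\ge Jx$. □

On this input, Algorithm 1 improves on the variance of PU by a factor $(1-O(\varepsilon)-o(1))J\ln J$ with $m=O_\varepsilon(J^4)$ buckets. This is far fewer than the number of parameters.

| Method | Computation | Estimate of an empty expression | Variance |
|---|---|---|---|
| PU | polynomial | 0 | about $N\lvert\mathcal S\rvert/m$ |
| MLE | hard (Theorem 4) | can exceed $N/3$ | about $V/m$ for fixed, positive $n$ as $m\to\infty$ |
| Algorithm 1 | polynomial | 0 | at most $(1+O(\varepsilon))V/m$ under the conditions of Theorem 5 |

Table 1: The three estimators for many streams.

### 6.2 Other Sketch Estimators

Cohen, Katzir and Yehezkel [5] derive the MLE and the Cramér-Rao bound for the intersection of two sets. Ertl [8, 9] gives joint estimators for pairs of HyperLogLog and SetSketch summaries, and Ting [18] develops likelihood-based estimators for unions and intersections. For general expressions, Lemiesz [13] uses an estimator of the PU type on weighted sets. Cohen and Kaplan [4] and Dasgupta et al. [7] use samples beyond the union sketch, but with bottom-$k$ and related summaries.

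We know of no earlier polynomial-time estimator with a Cramér-Rao guarantee for a growing number of streams. Nor do we know of an earlier hardness or inconsistency theorem for this MLE.

### 6.3 Related Ideas in Statistics

For the Marshall-Olkin law, the PU statistic goes back to Arnold [2], and Karlis [12] computes the MLE by an EM algorithm.

Likelihood methods are known to fail in other problems with partial observations, such as bivariate censoring [20] and high-dimensional missing data [15]. The link between censored-data likelihoods and cliques in a graph appears in [11]. The convex program underlying Theorem 4 is the one that defines graph entropy [6]. What we add is the threshold in $J$, and a way to make randomly hashed streams produce a prescribed graph.

Algorithm 1 follows the ideas of augmented estimating equations [16] and sample splitting [17]. Its guarantees are free of $J$ because of Lemma 3(3), a Hardy-type inequality. Theorem 1 uses a standard Hellinger net argument, as in [21].

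## 7. CONCLUSION

For more than about $\log_2m$ streams, the MLE is not a safe benchmark. It can count elements that do not exist, and in general it is hard even to tell whether it does so. When the nonempty regions are not too small, the Cramér-Rao bound can still be approached in polynomial time.

Two gaps remain. Theorems 1 and 2 leave a factor $\log m$ in the critical value of $2^J$. We also do not know whether $\pi^{-2}$ in Theorem 5 can be lowered to about $\pi^{-1}$ while keeping the guarantee against PU.

## 8. APPENDIX

### 8.1 Proof of Theorem 1

Put $r_A=\min_{j\in A}|\mathcal T_j|$. Except with probability $2Je^{-m/6}$, each sum $\sum_kY_j[k]$ is within a factor 2 of $m/|\mathcal T_j|$. Then
$$m/(2r_A)\le t(A)\le2Jm/r_A,$$
and Lemma 1 gives $\lambda_A\le2r_A$.

Round each $\lambda_A$ up to a multiple of $r_A/(Jm2^J)$, obtaining $\lambda'$. The logarithmic terms of $\ell$ do not decrease, and the linear term grows by at most 2. Thus $\ell(\lambda')\ge\ell(n)-2$ and $\|\lambda'-\lambda\|_1\le N/m$. The point $\lambda'$ lies in a fixed grid of at most $\exp(4\cdot2^J\ln m)$ points.

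Fix a grid point $\lambda'$ that gives every stream a positive rate. Let $N'$ be its total, and put
$$h=\sum_A\big(\sqrt{n_A}-\sqrt{\lambda'_A}\big)^2\big/(N+N').$$
The first event of a bucket has density $n_Ae^{-Ny}$, so the Hellinger affinity between its laws under $n$ and $\lambda'$ is $1-h$. The affinity for the whole bucket is no larger. Markov's inequality applied to $e^{(\ell(\lambda')-\ell(n))/2}$ gives
$$P(\ell(\lambda')\ge\ell(n)-2)\le e^{1-mh}.$$
By a union bound, except with probability $e/m^4$, the rounding of every MLE has $h\le6\cdot2^J\ln m/m$.

By Cauchy-Schwarz, $\Delta=\|\lambda'-n\|_1$ satisfies $\Delta\le\sqrt{2h}\,(N+N')\le\sqrt{2h}\,(2N+\Delta)$. For large $C$ we have $h\le1/8$, so $\Delta\le4N\sqrt{2h}$. □

### 8.2 Proof of Theorem 3

Whp every stream has $(1+o(1))N/2$ elements. Given such streams, a union bound shows that $\max_jY_j[k]$ has mean at most $(2+o(1))\ln m/N$ and second moment $O(\ln^2m/N^2)$. So whp $t_{\max}\le(2+o(1))m\ln m/N$.

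Put $h=\lfloor0.49\log_2m\rfloor$ and $h'=\lceil3\log_2m\rceil$. Whp the first $h'$ elements to arrive in the $m$ buckets are all distinct. Condition on hash values with this property. The memberships are still independent fair bits, and whp:

- the first $h'$ arrivals of each bucket cover all streams;
- the first arrival of each bucket covers at least $J/3$ streams;
- each of the first $h$ arrivals of each bucket causes an event;
- the cells of these $mh$ events are disjoint.

For the last point, take two such arrivals in different buckets. A given stream is uncovered before both, and contains exactly one of the two elements, with probability at least $4^{-h}\ge m^{-0.98}$. One such stream separates the two cells, and none exists with probability at most $\exp(-m^{0.02})$. The first three points follow from similar union bounds.

Let $F$ be the union of the cells of arrivals $2,\dots,h$. It contains no first pattern. By Lemma 1,
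$$\lambda(F)\ge\frac{m(h-1)}{t_{\max}}\ge\Big(\frac{0.49}{2\ln2}-o(1)\Big)N>0.35N.$$

Now expose the memberships of the first $h'$ arrivals of each bucket, in order, but only in streams that are not yet covered. The exposed bits determine whether the four properties hold. If they do, the bits also determine the sketches, and hence $F$ and $\lambda$. Every element other than the $m$ first arrivals still has at least $J/3$ unexposed fair bits. So each pattern in $F$ is occupied with conditional probability at most $N2^{-J/3}$. By Markov's inequality, whp all but a fraction $o(1)$ of $\lambda(F)$ lies on empty regions. □

### 8.3 Proof of Theorem 4

After rescaling, the core has rate 1, each mask has rate $\eta$, and each light element has rate $\eta^5$. Type $x$ has total rate $\omega_x\eta^2$, and $\zeta=\Theta(\nu\eta)$.

**Typical sketches.** The probability that some bucket has two early light elements is at most $m(\bar\omega\eta^2)^2=O(\nu^{-9})$. The probability that some light element is early in two buckets is at most $\bar\omega\eta^{-3}(m\eta^5)^2=O(\nu^{-4})$. Assume that neither happens.

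Call an event *special of type $x$* if it is caused by a light element $\{x,s\}$ preceded only by the mask of $x$. Its cell is
$$\{A:A\cap W_x=\{x,s\}\}.$$
The number $k_x$ of these events is binomial with mean $(1-O(\zeta))\omega_xL$. Since $\varepsilon^2L=\nu$, whp $k_x=(1+O(\varepsilon))\omega_xL$ for all $x$.

Apply Lemma 2, taking as kinds the core, each mask and each light type. Every non-first event that is not special is common. This is clear for the core and the masks. A light element of type $x$ that causes such an event follows a mask of another vertex. That mask covers $Q_x$, so the cell contains all light patterns of type $x$. Thus whp
$$(1-2\varepsilon)m\le t(A)\le(1+\varepsilon)m,$$
and the common events contribute $O(\nu^2\eta)m\le\varepsilon m$ to Equation 2.

No first pattern lies in a special cell. Indeed, the core and the masks contain all or none of $Q_x$, and no light element is early twice. For the latter reason, special cells of the same type are also disjoint.

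**Prices.** Fix an MLE $\lambda$. Call $A$ *invented* if $\lambda_A>0$ and $A$ is not a first pattern. Only invented patterns can contribute to $\lambda(\mathcal S)$. Let $I(A)$ be the set of types of the special cells that contain $A$. It is independent in $\Gamma$.

Give a special event the price $\psi_e=1/(m\lambda(C_e))$, and let $\psi_x$ be the largest price of type $x$. Given an independent set $I$, choose a most expensive event of each type in $I$. The pattern made of $I$ and the private streams of these events lies in all their cells. So Equation 2 gives
$$\sum_{x\in I}\psi_x\le1+\varepsilon\quad\text{for every independent }I,\tag{3}$$
$$\sum_{x\in I(A)}\psi_x\ \ge\sum_{e\text{ special}:\,A\in C_e}\psi_e\ \ge1-3\varepsilon\quad\text{for every invented }A.\tag{4}$$
Every special cell contains an invented pattern. Comparing Equations 3 and 4 for that pattern shows that $\psi_e\ge\psi_x-4\varepsilon$ for every special event $e$ of type $x$.

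Let $\Lambda$ be $m$ times the total invented mass. Multiply the middle sum in Equation 4 by $m\lambda_A$ and add over invented $A$. The result is $\sum_xk_x$, so $\Lambda=(1+O(\varepsilon))\bar\omega L$.

Let $b_x$ be the fraction of invented mass with $x\in I(A)$. The harmonic mean of the prices of type $x$ is $k_x/(b_x\Lambda)$. Hence
$$(1-O(\varepsilon))\frac{\omega_x}{\bar\omega b_x}\le\psi_x\le(1+O(\varepsilon))\frac{\omega_x}{\bar\omega b_x}+4\varepsilon.\tag{5}$$

Since $\varepsilon\bar\omega=o(1)$, every $\psi_x$ exceeds $4\varepsilon$. By Equations 3 and 4, $I(A)$ is then a *maximal* independent set for each invented $A$. Every other vertex of $\Gamma$ lies in the window of a member of $I(A)$, and so is absent from $A$. Also, $u_1\in I(A)$ forces $3\notin A$. Therefore an invented $A$ lies in $\mathcal S$ if and only if $u_1,u_2\in I(A)$.

**$G$ is not 3-colorable.** A maximal independent set that omits $u_i$ contains some $z_v^i$. No independent set contains both sorts of wildcard. So $b_{u_i}\ge1/2$ for some $i$. For this $i$ and every $v$, Equation 5 gives
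$$\psi_{u_i}\le(2+o(1))/\bar\omega,\qquad\psi_{z_v^i}\ge(3-o(1))/\bar\omega.$$
Suppose that an invented $A$ has $u_1,u_2\in I(A)$. Then $I(A)$ has no wildcard. As $G$ is not 3-colorable, $I(A)$ contains no color of some vertex $v$. Replacing $u_i$ by $z_v^i$ keeps the set independent and raises its price by $(1-o(1))/\bar\omega>4\varepsilon$. This contradicts Equations 3 and 4, so $\lambda(\mathcal S)=0$.

**$G$ is 3-colorable.** Let $\sigma$ be the fraction of invented mass for which $I(A)$ has no wildcard. By maximality these sets contain $u_1$ and $u_2$, so this mass lies in $\mathcal S$. A set with a wildcard has at most $\nu-1$ colors, so
$$\sum_{v,c}b_{(v,c)}\le\nu-1+\sigma.$$
The three cyclic shifts of a proper coloring partition the $3\nu$ colors into three independent sets. Equations 3 and 5 and Cauchy-Schwarz give
$$3(1+\varepsilon)\ge\sum_{v,c}\psi_{(v,c)}\ge(1-O(\varepsilon))\frac{4\nu}{\bar\omega}\cdot\frac{9\nu^2}{\nu-1+\sigma}.$$
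Since $12\nu^3/\bar\omega\ge\nu-1/2$ and $\varepsilon\nu=o(1)$, we get $\sigma\ge1/2-o(1)$. Thus $\lambda(\mathcal S)\ge\sigma\Lambda/m\ge2L/m$. The core holds at least half of the union, so in the original units the estimate is at least $NL/m=Nm^{-60/67}\ge Nm^{-0.9}$. □

### 8.4 Proof of Lemma 3

(1) The chain jumps from $R$ to $R\cup D$ at rate $\sum_{A:A\setminus R=D}n_A$. So $M_k(g)$ is a compensated sum over jumps. It has mean zero, and its variance is the expected compensator of the squared jumps [1].

(2) The identity holds because $P_R$ is an orthogonal projection. For the bound, $(P_Rg)(A)$ is either zero or equal to $(P_Rg)(B)$ for some $B\in\mathcal W$. Its square is therefore at most $\|P_Rg\|_w^2/\min_Bw_B$.

(3) Let $T=\max_{j\in A}Y_j[k]$, $\phi_y=|(P_{R_k(y)}g)(A)|$ and $\Phi_y=\int_0^y\phi$. If $\phi_y\ne0$, then some $B\in\mathcal W$ has the same nonempty uncovered part as $A$. This $B$ has not yet arrived, and its arrival will cover $A$. So the conditional mean of $T-y$, given the history up to time $y$, is at most $c$. Consequently
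$$\mathrm E\int_0^T\Phi_y^2\,dy=\mathrm E\int_0^T(T-y)\,d(\Phi_y^2)\le c\,\mathrm E\Phi_T^2.$$
By Cauchy-Schwarz,
$$\mathrm E\Phi_T^2=2\,\mathrm E\int_0^T\Phi_y\phi_y\,dy\le2\sqrt{c\,\mathrm E\Phi_T^2\cdot v_g(A)}.$$
All terms are finite, so $\mathrm E\Phi_T^2\le4c\,v_g(A)$. Summing with weights $w$ gives $\mathrm EH_k^2\preceq4cK_w$. The last claim follows from $K_w^2\preceq\mathrm EH_k^2$.

(4) Put $g=K_w^{-1}f$. For feasible $\varphi$,
$$V_w=\sum_R\tau_R\langle\varphi_R,P_Rg\rangle_w\le\Big(\sum_R\tau_R\|\varphi_R\|_w^2\Big)^{1/2}V_w^{1/2},$$
with equality at $\varphi_R=P_Rg$. □

### 8.5 Proof of Theorem 5

The algorithm is scale equivariant, so take $N=1$ and write $p=|\mathcal S|$. If $p=0$, the output is zero. Assume $p>0$, and say that the algorithm *accepts* if it passes step 3. Put $m'=m-3r$. We use $\theta r\ge\sqrt m$ and $\theta^2r^2\ge m/\varepsilon$.

**Conditional moments.** Condition on $G_1$ and $G_2$. Without acceptance, the output has mean $p$ and variance at most $p/(m'-2)$. With acceptance, averaging over $G_3$ turns the output into $p+\bar M_0(g)$, which has mean $p$. By Equation 1 and Lemma 3(1), the conditional variance is at most
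$$Q=\sum_An_A\left[\frac{v_g(A)}{m'}+\frac{\mathrm E\big(f(A)-(\bar H_0g)(A)\big)^2}{r-2}\right],\tag{6}$$
where the expectation is over $G_0$. It remains to bound the mean of $Q$ on acceptance. Write $K=K_w$ and $q=\langle g,Kg\rangle_w$.

**Rare events.** Let $\bar Y$ be the mean first arrival time in $G_2$. Since $\bar H_2\succeq\bar YI$ and $\|f\|_w\le1$, we have $q\le4c/\bar Y^2$. Lemma 3(2,3) then gives $Q=O(1+c^2\theta^{-1}\bar Y^{-2})$ on acceptance.

For large $m$, acceptance requires each $B\in\mathcal W$ to be first at least five times. So
$$\mathrm E[c^4;\text{accept}]\le\sum_Bn_B^{-4}(rn_B)^5=r^5.$$
Also $\bar Y$ is independent of $G_1$ and $\mathrm E\bar Y^{-4}=O(1)$. Hence $\mathrm E[Q^2;\text{accept}]=O(m^6)$.

Acceptance also requires at least four buckets of $G_1$ to have their first pattern in $\mathcal S$, which has probability at most $(rp)^4$. By Cauchy-Schwarz, any event of probability $\beta\le\exp(-m^{1/4})$ contributes at most
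$$O(m^3)\min(\beta,(rp)^4)^{1/2}\le O(m^3)\beta^{1/4}rp\le p/m^3\tag{7}$$
to the mean of $Q$ on acceptance, once $m$ is large.

**The first group.** Call $A$ *heavy* if $n_A\ge\theta/2$. Let $\rho$ be the total rate of the other patterns. Let $\mathcal E_1$ be the event that $|w_A/n_A-1|\le\varepsilon$ for all heavy $A$, and $w_A<\theta$ for all other $A$.

The non-heavy patterns can be merged into $O(1/\theta)$ bins, each of rate at most $\theta/2$. Chernoff bounds therefore show that $\mathcal E_1$ fails with probability $O(1/\theta)\exp(-\Omega(\varepsilon^2\sqrt m))$.

Suppose that $\mathcal E_1$ holds and the algorithm accepts. Then $\mathcal W$ is the set of heavy patterns, and
$$c\le2/\theta,\qquad p\ge\theta/2,\qquad V_w\le\|f\|_w^2\le(1+\varepsilon)p.$$
No other pattern is first in $G_1$, so this case has probability at most $(1-\rho)^r$. Fix such a $G_1$.

**The second group.** Put $X_k=K^{-1/2}H_kK^{-1/2}\succeq0$ and $\sigma^2=8/\theta$. Then $\mathrm EX_k=I$. By Lemma 3(3) and $K\succeq I$, we have $\mathrm EX_k^2\preceq\sigma^2I$ and $K\preceq\sigma^2I$.

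We use the following consequence of [19, Theorem 3.6]. If $r$ independent self-adjoint $d\times d$ matrices $\Xi_k$ satisfy $\mathrm Ee^{s\Xi_k}\preceq e^aI$ for some $s>0$, then the largest eigenvalue of their sum exceeds $x$ with probability at most $de^{ra-sx}$.

Since $e^{-sX_k}\preceq I-sX_k+s^2X_k^2/2$, this applies to $\Xi_k=I-X_k$ with $a=s^2\sigma^2/2$. Taking $s=\varepsilon/\sigma^2$, the event
$$\mathcal E_2=\{\bar X_2\succeq(1-\varepsilon)I\}$$
fails with probability at most $\theta^{-1}\exp(-\varepsilon^2\theta r/16)$. For $m\ge m_0(\varepsilon)$, Equation 7 covers the failure of $\mathcal E_1$ or $\mathcal E_2$.

Put $u=K^{-1/2}f$, so that $\|u\|_w^2=V_w$. We have
$$K^{1/2}g=\bar X_2^{-1}u,\qquad f-Kg=K^{1/2}\bar X_2^{-1}(\bar X_2-I)u.$$
On $\mathcal E_2$, the first identity gives $q\le V_w/(1-\varepsilon)^2$. Since $\mathrm E\|(\bar X_2-I)u\|_w^2\le\sigma^2V_w/r$, the second gives
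$$\mathrm E\big[\|f-Kg\|_w^2;\mathcal E_2\big]=O\big(V_w/(\theta^2r)\big).$$

**Summing Equation 6.** Heavy patterns have $n_A\le w_A/(1-\varepsilon)$. By Lemma 3(2,3), they contribute at most
$$\frac1{1-\varepsilon}\left[\frac q{m'}+\frac{\|f-Kg\|_w^2+\sigma^2q/m'}{r-2}\right].$$
The mean of this on $\mathcal E_2$ is at most
$$(1+O(\varepsilon))\frac{V_w}m+O\Big(\frac{V_w}{\theta^2r^2}\Big)=(1+O(\varepsilon))\frac{V_w}m.$$

For the other patterns, $v_g(A)\le q/\theta$ and $\mathrm E(\bar H_0g)(A)^2\le\sigma^2q/\theta$. On $\mathcal E_2$ they contribute
$$O\big(\rho(1+q/\theta^2)/r\big)=O\big(\rho p/(\theta^2r)\big).$$
The present case has probability at most $(1-\rho)^r$, and $\rho(1-\rho)^r\le1/r$. So their mean contribution is $O(p/(\theta^2r^2))=O(\varepsilon p/m)$.

Combining these bounds with $V_w\le(1+\varepsilon)p$ and the variance without acceptance proves the first inequality. It also shows that the output is integrable, and hence unbiased.

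Finally suppose that $m\ge4\varepsilon^{-3}\pi^{-2}$, that is, $\pi\ge2\theta$. Then $\rho=0$, and $\mathcal E_1$ implies acceptance with $\mathcal W$ equal to the set of nonempty regions. The spaces $U_R$ and the times $\tau_R$ do not depend on the weights, so Lemma 3(4) gives $V_w\le(1+\varepsilon)V$. The rare events, including non-acceptance, contribute $O(p/m^3)$. This is $O(\varepsilon V/m)$ for large $m$, because Lemma 3(3) gives $V\ge\pi p/4\ge p/(2\sqrt m)$. □
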